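\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bm}{\mathbf}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Cc}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Uu}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Gg}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\te}{\boldsymbol{\theta}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
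\newcommand{\Ls}{\mathcal{L}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Vector Autoregression with Common Response and Predictor Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhang, Li and Tsay use regularized gradient descent to fit a reduced-rank vector autoregression whose response and predictor spaces overlap. Their main theorem states that the iterates approach the true parameter linearly, up to a statistical error. This article gives a short, self-contained proof. The separate recursions for the four factor matrices are replaced by one inequality for a potential function, which is needed only until the residual reaches the noise level. The argument also removes the condition number from the statistical error, and the rate for sub-Gaussian time series follows from an operator norm bound. We work with the step size and initial radius of the original proof, and make explicit a bound on the noise and the dependence of the constants on the angle between the specific subspaces. Examples show that neither can be omitted.
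\end{abstract}

\noindent\textit{Keywords}: Common subspace, Gradient descent, High-dimensional time series, Matrix factorization, Potential function

\section{Introduction}

Low-rank structure is a standard way to make vector autoregressive (VAR) models usable when many series are observed together. In the $p$-dimensional model
\begin{equation}\label{eq:var}
\bm y_t=\A^*\bm y_{t-1}+\boldsymbol\varepsilon_t,\qquad 1\le t\le T,
\end{equation}
a parameter matrix of rank $r$ determines two $r$-dimensional spaces. Its column space carries the response factors, and its row space carries the predictor factors. \citet{wang2022} allow these spaces to share $d$ dimensions by writing $\A=[\Cc~\R]\D[\Cc~\Pp]^\top$, and they estimate the four factors by gradient descent on a penalized least squares loss.

Their theory rests on their Theorem 1, a deterministic guarantee of local linear convergence. Its proof adapts the tensor analysis of \citet{han2022}, and it is the only proof that we know. It expands the updates block by block, which produces eight groups of first- and second-order terms. These are recombined through a perturbation lemma, the constants are tuned against each other, and a last induction verifies the norm bounds assumed along the way.

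The first contribution of this article is a proof that never computes a partial gradient. It uses two observations. The objective $F$ decreases along the iteration, and this alone keeps the factors bounded and keeps the error at the noise level once that level is reached. Before then, the potential
\[
\Psi=(\text{distance to the true factorizations})^2+\text{constant}\times F
\]
contracts. The reason is that every error caused by perturbing the factors can be charged to $\|\nabla F\|^2$, which the decrease of $F$ pays for. The shared block $\Cc$ is handled by one $p\times p$ matrix that carries all the true loadings to the current ones.

The second contribution is a sharper conclusion: the statistical error is free of the condition number of $\A^*$. Some conditions are missing or misprinted in the original statement, and Remark \ref{rem:compare} lists every difference from ours. Section \ref{sec:model} describes the model and the algorithm, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. The main proof is in Appendix \ref{app:comp}, its statistical consequence is derived in Appendix \ref{app:stat}, and Appendix \ref{app:examples} contains the examples.

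Several ingredients come from earlier work. Measuring the error by the distance to the true factorizations is standard, and Lemma \ref{lem:dist} is a version, for a shared block, of the distance bounds in \citet{han2022} and \citet{wang2022}. Potentials that add a function value to a squared distance are classical in convex optimization; see \citet{bansal2019}. Splitting the iteration when the residual meets the noise level is borrowed from the discrepancy principle for Landweber iteration \citep{hanke1995}, although here the algorithm is not stopped. Treating the objective as a convex function of a polynomial map is in the spirit of \citet{charisopoulos2021}. Among recent papers, \citet{fan2025} extend the model to matrix time series, and \citet{cui2026} analyze unpenalized gradient descent through an auxiliary strongly convex problem. The latter work concerns the factorizations $\Uu\V^\top$ and $\Z\Z^\top$, and does not cover the present algorithm.

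We write $\nF{\M}$, $\nop{\M}$, $\sigma_j(\M)$, $\M^+$ and $\mathcal M(\M)$ for the Frobenius norm, operator norm, $j$-th singular value, pseudoinverse and column space of a matrix $\M$. The orthogonal projector onto $\mathcal M(\M)$ is $\Pi_{\M}$, and $\Pi_{\M}^\perp=\I-\Pi_{\M}$. Tuples of matrices carry the Euclidean norm $\|\cdot\|$ of their entries. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants, and $c$ denotes a small positive constant. All of these depend only on the constants in the tuning relations \eqref{eq:tuning}.

\section{Model and Estimation Method}\label{sec:model}

\subsection{Common and specific subspaces}

Let $\A^*\in\mathbb R^{p\times p}$ have rank $r\ge1$, and put $\sigma_j=\sigma_j(\A^*)$ and $\kappa=\sigma_1/\sigma_r$. If its column and row spaces intersect in dimension $d$, then
\[
\A^*=\Uu^*\D^*\V^{*\top},\qquad \Uu^*=[\Cc^*~\R^*],\qquad \V^*=[\Cc^*~\Pp^*],
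\]
where $\Uu^*$ and $\V^*$ have orthonormal columns and the $d$ columns of $\Cc^*$ span the intersection. The spaces $\mathcal M(\Cc^*)$, $\mathcal M(\R^*)$ and $\mathcal M(\Pp^*)$ are determined by $\A^*$.

For $0<d<r$, let $g\in(0,1]$ be the sine of the smallest canonical angle between $\mathcal M(\R^*)$ and $\mathcal M(\Pp^*)$. For $d\in\{0,r\}$, let $g=1$. The Gram matrix of $[\Cc^*~\R^*~\Pp^*]$ has eigenvalues $1$ and $1\pm\cos\phi$, where $\phi$ runs over the canonical angles. Since $1-\cos\phi\ge(\sin^2\phi)/2$,
\begin{equation}\label{eq:gap}
\sigma_{2r-d}([\Cc^*~\R^*~\Pp^*])\ge g/\sqrt2\qquad\text{whenever }d\ge1.
\end{equation}

\subsection{Gradient descent and its initialization}\label{sec:alg}

The parameter is $\te=(\Cc,\R,\Pp,\D)$, with $\Cc\in\mathbb R^{p\times d}$, $\R,\Pp\in\mathbb R^{p\times(r-d)}$ and $\D\in\mathbb R^{r\times r}$. Given $a,b>0$, we associate with it
\begin{gather*}
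\Uu=[\Cc~\R],\qquad \V=[\Cc~\Pp],\qquad \A=\Uu\D\V^\top,\qquad \De=\A-\A^*,\\
\E_1=\Uu^\top\Uu-b^2\I,\qquad \E_2=\V^\top\V-b^2\I.
\end{gather*}
Call $\te$ \emph{balanced} if $\E_1=\E_2=\bm 0$, and let $\Theta^*$ be the compact set of balanced parameters with $\A=\A^*$. The loss and the objective are
\[
\Ls(\A)=\frac1{2T}\sum_{t=1}^T\|\bm y_t-\A\bm y_{t-1}\|^2,\qquad
F(\te)=\Ls(\A)-\Ls(\A^*)+\frac a4\sum_{j=1}^2\nF{\E_j}^2.
\]
The updates in Algorithm 1 of \citet{wang2022} are exactly
\begin{equation}\label{eq:gd}
\te^{(i+1)}=\te^{(i)}-\eta\nabla F(\te^{(i)}).
\end{equation}

Their spectral initialization starts from a minimizer $\widetilde\A$ of $\Ls$ over matrices of rank at most $r$. Let $\Pi_1$ and $\Pi_2$ project onto its leading $r$ left and right singular vectors. The leading $r-d$ left singular vectors of $\Pi_1\Pi_2^\perp$ and of $\Pi_2\Pi_1^\perp$, taken within the ranges of $\Pi_1$ and $\Pi_2$, form $\widetilde\R$ and $\widetilde\Pp$. The leading $d$ eigenvectors of
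\begin{equation}\label{eq:init}
\Pi_{\widetilde\R}^\perp\Pi_{\widetilde\Pp}^\perp(\Pi_1+\Pi_2)\Pi_{\widetilde\R}^\perp\Pi_{\widetilde\Pp}^\perp
\end{equation}
form $\widetilde\Cc$. Then $\te^{(0)}=(b\widetilde\Cc,\,b\widetilde\R,\,b\widetilde\Pp,\,b^{-2}[\widetilde\Cc~\widetilde\R]^\top\widetilde\A[\widetilde\Cc~\widetilde\Pp])$. This particular choice is used only in Section \ref{sec:stat}.

\section{Computational and Statistical Convergence}\label{sec:theory}

\subsection{Computational convergence}

The data enter through the following two notions, both taken from \citet{wang2022}.

\begin{definition}\label{def:rsc}
The loss is restricted strongly convex and smooth with parameters $0<\alpha\le\beta$ if all $\A,\A'$ of rank $r$ satisfy
\[
\frac\alpha2\nF{\A-\A'}^2\le\Ls(\A)-\Ls(\A')-\langle\nabla\Ls(\A'),\A-\A'\rangle\le\frac\beta2\nF{\A-\A'}^2.
\]
\end{definition}

\begin{definition}\label{def:xi}
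Let $\Gg=\nabla\Ls(\A^*)$. The deviation $\xi=\xi(r,d)$ is the supremum of $\langle\Gg,[\Cc~\R]\D[\Cc~\Pp]^\top\rangle$ over all $[\Cc~\R]$ and $[\Cc~\Pp]$ with orthonormal columns and all $\D$ with $\nF{\D}=1$.
\end{definition}

The tuning parameters are
\begin{equation}\label{eq:tuning}
a\asymp\alpha\sigma_1^{2/3}\kappa^{-2},\qquad b\asymp\sigma_1^{1/3}.
\end{equation}

\begin{theorem}\label{thm:main}
There are constants $c_0,c,\bar\eta>0$ with the following property. Suppose that Definition \ref{def:rsc} and \eqref{eq:tuning} hold, that $\eta=\eta_0\beta^{-1}\sigma_1^{-4/3}$ with $0<\eta_0\le\bar\eta$, and that
\begin{equation}\label{eq:cond}
\te^{(0)}\text{ is balanced},\qquad
\nF{\A^{(0)}-\A^*}\le c_0g^3\sqrt{\alpha/\beta}\,\sigma_r,\qquad
\xi\le c_0\alpha\sigma_r.
\end{equation}
Then, with $q=1-cg^2\eta_0\alpha\beta^{-1}\kappa^{-2}$, the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:main}
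\nF{\A^{(i)}-\A^*}^2\lesssim g^{-2}\kappa^2q^i\nF{\A^{(0)}-\A^*}^2+\alpha^{-2}\xi^2\qquad\text{for all }i\ge0.
\end{equation}
If $b=\sigma_1^{1/3}$ and $a\le7\alpha\sigma_1^{2/3}\kappa^{-2}$, one may take $\bar\eta=1/260$.
\end{theorem}

Assumption 3 of \citet{wang2022} bounds $g$ below by a constant. In that setting, the first term of \eqref{eq:main} is their optimization error, with the same dependence on $\kappa$, $\alpha$ and $\beta$. The second term improves on their $\kappa^2\alpha^{-2}\xi^2$. The last sentence of the theorem recovers their numerical threshold for the values of $a$ and $b$ used in their proof.

\begin{remark}\label{rem:compare}
Apart from this improvement, Theorem \ref{thm:main} differs from their printed Theorem 1 in three respects, each supported by an example in Appendix \ref{app:examples}.
\begin{itemize}
\item[(i)] The printed step size is $\eta_0\alpha^{-1}\kappa^2\sigma_1^{-4/3}$, and the printed initial condition is $\nF{\A^{(0)}-\A^*}\lesssim\sigma_r$. We follow their proof. Its Step 4 uses our step size, and its Step 5 takes a balanced start within a radius of order $\sqrt{\alpha/\beta}\,\sigma_r$.
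\item[(ii)] No bound on $\xi$ is printed. The induction in their Step 5 requires at least $\xi\lesssim\kappa^{-1}\sqrt{\alpha/\beta}\,\alpha\sigma_r$, which is more restrictive than the bound in \eqref{eq:cond}.
\item[(iii)] Their constants show no dependence on $g$, but the conclusion cannot hold uniformly in $g$. The dependence is lost in their Lemma A.2, where a bound for general rotations is applied to block-diagonal ones.
\end{itemize}
\end{remark}

\subsection{Statistical convergence}\label{sec:stat}

We now let the data be random, under the assumptions of \citet{wang2022}.

\begin{assumption}\label{as:1}
All eigenvalues of $\A^*$ lie in the open unit disk, and $\{\bm y_t\}$ is the stationary solution of \eqref{eq:var}.
\end{assumption}

\begin{assumption}\label{as:2}
For a positive definite $\Sig$, we have $\boldsymbol\varepsilon_t=\Sig^{1/2}\boldsymbol\zeta_t$. The $\boldsymbol\zeta_t$ are i.i.d., and their entries are independent, centered, of unit variance, and satisfy $\mathbb E e^{s\zeta_{jt}}\le e^{\tau^2s^2/2}$ for all real $s$. In particular, $\tau\ge1$.
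\end{assumption}

Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest squared singular values of $\I-\A^*z$ over complex $|z|=1$, and set
\[
\alpha=\frac{\lambda_{\min}(\Sig)}{2\mu_{\max}},\qquad
\beta=\frac{3\lambda_{\max}(\Sig)}{2\mu_{\min}},\qquad
M_1=\frac{\lambda_{\max}(\Sig)}{\mu_{\min}^{1/2}},\qquad
M_2=\frac{3\alpha}{\beta}\le1.
\]
Here $M_2$ is as in their Appendix B; their main text interchanges $\mu_{\min}$ and $\mu_{\max}$ in it. The model has $d_{\rm CS}=r(2p-r)-d(p-(d+1)/2)$ free parameters, and we put $\epsilon_T=\alpha^{-1}\tau M_1\sqrt{d_{\rm CS}/T}$.

\begin{theorem}\label{thm:stat}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $T\gtrsim\tau^4M_2^{-2}p$ with a large enough constant. Run \eqref{eq:gd} from the spectral initialization, with $a,b,\eta$ as in Theorem \ref{thm:main}. With probability at least $1-2\exp(-cM_2^2\tau^{-4}T)-e^{-p}$, condition \eqref{eq:cond} implies
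\[
\nF{\A^{(I)}-\A^*}\lesssim\epsilon_T\qquad\text{for all }I\ge4\log(g/\kappa)/\log q,
\]
and \eqref{eq:cond} itself holds if $\kappa\epsilon_T\le cg^3\sqrt{\alpha/\beta}\,\sigma_r$.
\end{theorem}

This is the counterpart of their Theorem 2, which also assumes the conditions of the deterministic result. The error bound there is $\kappa\tau\epsilon_T$.

\section{Conclusion and Discussion}\label{sec:conclusion}

Linear convergence for the common-subspace VAR model follows from the descent of the objective, one potential inequality and three facts of linear algebra. Using the objective shortens the proof, and it is also what removes the condition number from the statistical error. We have not tried to optimize the power of $g$ in the initial radius, and we have not treated the higher-order, diverging-eigenvalue or sparse extensions in \citet{wang2022}.

\appendix

\section{Computational convergence of gradient descent}\label{app:comp}

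Dividing $\te$ by $b$, $\A$ by $b^3$ and $F$ by $\beta b^6$ turns \eqref{eq:gd} into an iteration of the same form, with
\[
(\alpha,\beta,a,b,\eta,\sigma_j,\xi)\quad\text{replaced by}\quad
\Big(\frac\alpha\beta,\,1,\,\frac a{\beta b^2},\,1,\,\eta\beta b^4,\,\frac{\sigma_j}{b^3},\,\frac\xi{\beta b^3}\Big).
\]
Theorem \ref{thm:main} is invariant under this change. Throughout this appendix we therefore assume
\[
b=\beta=1,\qquad \alpha\le1,\qquad \sigma_1\asymp1,\qquad a\asymp\alpha\sigma_r^2,\qquad \eta\asymp\eta_0.
\]
A dot denotes the derivative at $t=0$ along a line $\te+t\w$. Hidden constants do not depend on $c_0$, which is chosen small at the end. The three lemmas used below are proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We compare the objective with a residual, show that the objective decreases, and then show that the potential contracts while the residual is above the noise level.

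\medskip\noindent\textit{Step 1.} (The residual)

Let $\bm S=T^{-1}\sum_t\bm y_{t-1}\bm y_{t-1}^\top$. For a unit vector $\bm v$, apply Definition \ref{def:rsc} with $\A'$ a rank-$r$ orthogonal projector fixing $\bm v$ and $\A=\A'+\bm v\bm v^\top$. This gives $\alpha\I\preceq\bm S\preceq\I$. Define the residual $\rho=\rho(\te)\ge0$ and the noise level $\nu$ by
\[
\rho^2=\nF{\De\bm S^{1/2}}^2+\frac a2\sum_j\nF{\E_j}^2,\qquad \nu=\frac{3\xi}{\sqrt\alpha}.
\]
Then
\begin{equation}\label{eq:delta}
\nF{\De}\le\frac\rho{\sqrt\alpha},\qquad
\delta:=\frac{\nF{\De}}{\sigma_r}+\nF{\E_1}+\nF{\E_2}\lesssim\frac\rho{\sqrt\alpha\,\sigma_r}.
\end{equation}
Let $\mathcal W$ be the set of $p\times p$ matrices of rank at most $3r$. If $r=d=1$ we also require them to be symmetric; in that case every $\A$ is symmetric, as are its differences and derivatives. We have $F=\rho^2/2+\langle\Gg,\De\rangle$ and $\nabla\Ls(\A)=\De\bm S+\Gg$, so Lemma \ref{lem:noise} gives
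\begin{equation}\label{eq:noise}
|F-\rho^2/2|\le\nu\rho,\qquad
|\langle\nabla\Ls(\A),\W\rangle|\le(\rho+\nu)\nF{\W}\quad\text{for }\W\in\mathcal W.
\end{equation}
If $F(\te')\le F(\te)$, the residuals thus satisfy $(\rho'^2-\rho^2)/2\le\nu(\rho'+\rho)$. That is,
\begin{equation}\label{eq:mono}
F(\te')\le F(\te)\quad\Longrightarrow\quad\rho(\te')\le\rho(\te)+2\nu.
\end{equation}

\medskip\noindent\textit{Step 2.} (Descent of the objective)

On the sublevel set $\Omega=\{F\le F(\te^{(0)})\}$, \eqref{eq:mono} and \eqref{eq:cond} give $\rho+\nu\le10c_0\sqrt\alpha\,\sigma_r$. Hence $\delta\le1/10$, and Lemma \ref{lem:dist} applies throughout $\Omega$. At a point of $\Omega$ and in any unit direction, its norm bounds yield $\nF{\dot\A}\le8\sigma_1+4$, $\nF{\dot\E_j}\le4$ and $\nF{\ddot\A}+\nF{\ddot\E_j}\lesssim1$. Also $\ddot\A\in\mathcal W$, since its columns lie in $\mathcal M([\Uu~\dot\Uu])$. By \eqref{eq:noise},
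\begin{align*}
\ddot F&\le\nF{\dot\A}^2+\frac a2\sum_j\nF{\dot\E_j}^2+\underbrace{\langle\nabla\Ls(\A),\ddot\A\rangle+\frac a2\sum_j\langle\E_j,\ddot\E_j\rangle}_{O(\rho+\nu)\,=\,O(c_0)}\\
&\le\Lambda:=(8\sigma_1+4)^2+16a+1.
\end{align*}
Choose $\bar\eta$ so that $\eta\le1/\Lambda$. In the last case of the theorem, $\sigma_1=1$ and $a\le7$, so $\Lambda\le257$ and $\bar\eta=1/260$ suffices.

Let $\te\in\Omega$ with $\nabla F\ne\bm0$. Until $F(\te-t\nabla F)$ first returns to the value $F(\te)$, the ray stays in $\Omega$, and so $F(\te-t\nabla F)\le F(\te)-t(1-\Lambda t/2)\|\nabla F\|^2$. The return therefore cannot occur before $t=2/\Lambda$. It follows that all iterates lie in $\Omega$ and
\begin{equation}\label{eq:descent}
F(\te^{(i+1)})\le F(\te^{(i)})-\frac\eta2\|\nabla F(\te^{(i)})\|^2.
\end{equation}
Let $k\le\infty$ be the first index with $\rho(\te^{(k)})<4\nu$. For $i\ge k$, \eqref{eq:descent} and \eqref{eq:mono} give $\rho(\te^{(i)})\le6\nu$, and hence $\nF{\De^{(i)}}\le18\xi/\alpha$. This proves \eqref{eq:main} for $i\ge k$.

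\medskip\noindent\textit{Step 3.} (Contraction of the potential)

Assume $k\ge1$. At every iterate with $i<k$, \eqref{eq:noise} gives $\rho^2/4\le F\le\rho^2$. Define
\[
\Psi(\te)=\dist^2(\te,\Theta^*)+\sigma_r^{-2}F(\te).
\]
Since $\te^{(0)}$ is balanced, Lemma \ref{lem:dist} and \eqref{eq:cond} give
\begin{equation}\label{eq:psi0}
\Psi(\te^{(0)})\lesssim(g\sigma_r)^{-2}\nF{\De^{(0)}}^2\le c_0^2g^4\alpha.
\end{equation}
Suppose that $i<k$ and that $\te=\te^{(i)}$ satisfies $\Psi(\te)\le\Psi(\te^{(0)})$. Let $\te^*$ be a nearest point of $\Theta^*$ and $\hh=\te-\te^*$. By \eqref{eq:psi0}, and by Lemma \ref{lem:dist} with \eqref{eq:delta},
\begin{equation}\label{eq:h}
\|\hh\|\lesssim c_0g^2\sqrt\alpha\qquad\text{and}\qquad\|\hh\|\lesssim\frac\rho{g\sqrt\alpha\,\sigma_r}.
\end{equation}
Thus $\|\hh\|\nF{\De}/g\lesssim c_0\rho$ and $\|\hh\|^2/g\lesssim c_0\rho/\sigma_r$. Along the direction $\w$ of Lemma \ref{lem:dir}, we obtain $\dot\A-\De\in\mathcal W$ and
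\[
\nF{\dot\A-\De}\lesssim c_0\rho,\qquad
\sqrt a\,\nF{\dot\E_j-\E_j}\lesssim c_0\rho,\qquad
\|\w-\hh\|\le\frac\rho{4\sigma_r}.
\]
Convexity gives $\langle\nabla\Ls(\A),\De\rangle\ge\Ls(\A)-\Ls(\A^*)$. With \eqref{eq:noise}, this yields
\[
\langle\nabla F,\w\rangle=\langle\nabla\Ls(\A),\dot\A\rangle+\frac a2\sum_j\langle\E_j,\dot\E_j\rangle\ge F-O(c_0\rho^2)\ge\frac{\rho^2}5.
\]
Using $2xy\le x^2+y^2$ and $\eta\le1/\Lambda\le1/(4\sigma_r^2)$, we conclude that
\begin{align*}
\dist^2(\te^{(i+1)},\Theta^*)\le\|\hh-\eta\nabla F\|^2
&\le\|\hh\|^2-\frac{2\eta\rho^2}5+\frac{\eta\rho\|\nabla F\|}{2\sigma_r}+\eta^2\|\nabla F\|^2\\
&\le\|\hh\|^2-\frac{3\eta\rho^2}{20}+\frac\eta{2\sigma_r^2}\|\nabla F\|^2.
\end{align*}
Adding $\sigma_r^{-2}$ times \eqref{eq:descent} cancels the last term. Moreover, $\Psi(\te)\lesssim\rho^2/(g^2\alpha\sigma_r^2)$ by \eqref{eq:h} and $F\le\rho^2$. Hence
\[
\Psi(\te^{(i+1)})\le\Psi(\te)-\frac{3\eta\rho^2}{20}\le q\,\Psi(\te).
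\]
By induction this holds for all $i<k$. For such $i$, Lemma \ref{lem:dist} and \eqref{eq:psi0} now give
\[
\nF{\De^{(i)}}^2\lesssim\Psi(\te^{(i)})\le q^i\Psi(\te^{(0)})\lesssim g^{-2}\kappa^2q^i\nF{\De^{(0)}}^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:general}
The proof applies to every twice continuously differentiable convex loss that satisfies Definition \ref{def:rsc} and has Hessian at most $\beta$. In the definition of $\rho^2$, replace $\nF{\De\bm S^{1/2}}^2$ by $2\{\Ls(\A)-\Ls(\A^*)-\langle\Gg,\De\rangle\}$. When $\beta=1$, this quantity is at least $\nF{\nabla\Ls(\A)-\Gg}^2$ \citep[Theorem 2.1.5]{nesterov2004}. Hence \eqref{eq:delta} and \eqref{eq:noise} remain valid, and nothing else changes.
\end{remark}

\subsection{Auxiliary lemmas}\label{app:lemmas}

The first lemma says that $\xi$ controls the noise in low-rank directions whether or not they have a common subspace.

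\begin{lemma}\label{lem:noise}
Every $\W\in\mathcal W$ satisfies $|\langle\Gg,\W\rangle|\le3\xi\nF{\W}$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, it suffices to split $\W$ into at most nine mutually orthogonal matrices $[\Cc~\R]\D[\Cc~\Pp]^\top$ with orthonormal loadings. If $r\ge2$, the singular value decomposition (SVD) gives at most nine orthogonal pieces of rank at most $\lfloor r/2\rfloor$. The column and row spaces of one piece lie in a single $r$-dimensional space. Take $[\Cc~\R]=[\Cc~\Pp]$ to be an orthonormal basis of that space. If $r=1$, use the rank-one terms of the SVD when $d=0$, and those of the spectral decomposition when $d=1$.
\end{proof}

The second lemma compares the distance to $\Theta^*$ with the quantity $\delta$ defined in \eqref{eq:delta}.

\begin{lemma}\label{lem:dist}
If $\delta\le1/10$, then the singular values of $\Uu$ and $\V$ lie in $[1/2,2]$, $\nop{\D}\le2\sigma_1$, and
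\[
\nF{\De}\lesssim\dist(\te,\Theta^*)\lesssim\delta/g.
\]
\end{lemma}

\begin{proof}
The eigenvalues of $\Uu^\top\Uu$ and $\V^\top\V$ lie in $[0.9,1.1]$, so $\nop{\D}\le\nop{\A}/0.9\le2\sigma_1$. Changing one factor at a time then gives $\nF{\De}\lesssim\dist(\te,\Theta^*)$.

We have $(\Pi_{\Uu^*}^\perp\Uu)\D\V^\top=\Pi_{\Uu^*}^\perp\De$ and $\sigma_r(\D\V^\top)\ge\sigma_r(\A)/2\ge\sigma_r/3$. Hence $\nF{\Pi_{\Uu^*}^\perp\Uu}\le3\nF{\De}/\sigma_r$, and the same bound holds for $\Pi_{\V^*}^\perp\V$. Applying \eqref{eq:gap} to the identity
\[
\R^*(\R^{*\top}\Cc)-\Pp^*(\Pp^{*\top}\Cc)=\Pi_{\V^*}^\perp\Cc-\Pi_{\Uu^*}^\perp\Cc
\]
bounds $\R^{*\top}\Cc$, and gives
\begin{equation}\label{eq:C}
\nF{\Pi_{\Cc^*}^\perp\Cc}\le\nF{\Pi_{\Uu^*}^\perp\Cc}+\nF{\R^{*\top}\Cc}\lesssim\frac{\nF{\De}}{g\sigma_r}.
\end{equation}
Let $\Z$ be a nonempty block among $\Cc,\R,\Pp$, and let $\Z^*$ be its true counterpart. Take a polar decomposition $\Pi_{\Z^*}\Z=\Z'\bm H$, where $\Z'$ is an orthonormal basis of $\mathcal M(\Z^*)$ and $\bm H\succeq\bm0$. Since $\nF{\bm H-\I}\le\nF{\bm H^2-\I}$ and $\bm H^2=\Z^\top\Z-\Z^\top\Pi_{\Z^*}^\perp\Z$,
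\[
\nF{\Z-\Z'}\le\nF{\bm H-\I}+\nF{\Pi_{\Z^*}^\perp\Z}\le\delta+3\nF{\Pi_{\Z^*}^\perp\Z}.
\]
By \eqref{eq:C}, this is $O(\delta/g)$ for $\Z=\Cc$. It is then also $O(\delta/g)$ for $\Z=\R$, because $\Cc^\top\R$ is a block of $\E_1$ and
\[
\nF{\Pi_{\R^*}^\perp\R}\le\nF{\Pi_{\Uu^*}^\perp\R}+\nF{\Cc'^\top\R}\le3\delta+\nF{\Cc^\top\R}+2\nF{\Cc-\Cc'}.
\]
The same holds for $\Z=\Pp$. Finally, put $\Uu'=[\Cc'~\R']$, $\V'=[\Cc'~\Pp']$ and $\D'=\Uu'^\top\A^*\V'$. Then $(\Cc',\R',\Pp',\D')\in\Theta^*$, and
\[
\nF{\D-\D'}=\nF{\Uu'\D\V'^\top-\A^*}\lesssim\nF{\Uu-\Uu'}+\nF{\V-\V'}+\nF{\De}\lesssim\delta/g.\qedhere
\]
\end{proof}

Along $\hh=\te-\te^*$, Taylor's formula gives $\dot\A=\De+O(\|\hh\|^2)$. The last lemma adjusts the direction so that one factor $\|\hh\|$ in this error becomes $\nF{\De}$. This keeps $\kappa$ out of the initial radius.

\begin{lemma}\label{lem:dir}
Let $\delta\le1/10$, $\te^*\in\Theta^*$ and $\hh=\te-\te^*$. There is a direction $\w$ along which $\dot\A-\De\in\mathcal W$ and
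\[
\nF{\dot\A-\De}\lesssim\|\hh\|\nF{\De}/g,\qquad
\|\w-\hh\|+\sum_j\nF{\dot\E_j-\E_j}\lesssim\|\hh\|^2/g.
\]
\end{lemma}

\begin{proof}
Write $\te^*=(\Cc^*,\R^*,\Pp^*,\D^*)$. If $d\ge1$, let
\[
\M_1=\M_2=\big([\Cc~\R~\Pp]-[\Cc^*~\R^*~\Pp^*]\big)[\Cc^*~\R^*~\Pp^*]^+.
\]
If $d=0$, let $\M_1=(\Uu-\Uu^*)\Uu^{*\top}$ and $\M_2=(\V-\V^*)\V^{*\top}$. In both cases, using \eqref{eq:gap} in the first,
\[
\Uu=(\I+\M_1)\Uu^*,\qquad\V=(\I+\M_2)\V^*,\qquad\nop{\M_j}\lesssim\|\hh\|/g.
\]
The direction $\w_0=(\M_1\Cc,\M_1\R,\M_2\Pp,\D-\D^*)$ has $\dot\Uu=\M_1\Uu$ and $\dot\V=\M_2\V$. Since $\M_1\Uu=(\Uu-\Uu^*)+\M_1(\Uu-\Uu^*)$, and likewise for $\V$, we have $\|\w_0-\hh\|\lesssim\|\hh\|^2/g$. The value of $\De-\dot\A$ along $\w_0$ is
\[
\bm K=\De-\M_1\A-\A\M_2^\top-\Uu(\D-\D^*)\V^\top.
\]
All factors of $\te$ and $\te^*$ have bounded operator norm, so Taylor's formula gives $\nF{\bm K}\lesssim\|\hh\|^2/g$. The columns of $(\I+\M_1)\A^*$ lie in $\mathcal M(\Uu)$, and the rows of $\A^*(\I+\M_2)^\top$ lie in $\mathcal M(\V)$. Therefore
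\[
\Pi_{\Uu}^\perp\bm K=-\Pi_{\Uu}^\perp(\A^*+\M_1\A)=-\Pi_{\Uu}^\perp\M_1\De,\qquad
\bm K\Pi_{\V}^\perp=-\De\M_2^\top\Pi_{\V}^\perp.
\]
Obtain $\w$ by adding $\Uu^+\bm K(\V^+)^\top$ to the last component of $\w_0$. Then $\|\w-\hh\|\lesssim\|\hh\|^2/g$, and along $\w$,
\[
\De-\dot\A=\bm K-\Pi_{\Uu}\bm K\Pi_{\V}=-\Pi_{\Uu}^\perp\M_1\De-\Pi_{\Uu}\De\M_2^\top\Pi_{\V}^\perp.
\]
This matrix has rank at most $2r+r$ and norm $O(\|\hh\|\nF{\De}/g)$. Finally, along $\hh$ we have $\dot\E_1-\E_1=(\Uu-\Uu^*)^\top(\Uu-\Uu^*)$, and passing from $\hh$ to $\w$ changes $\dot\E_1$ by $O(\|\w-\hh\|)$. The same argument applies to $\E_2$.
\end{proof}

\section{Statistical convergence of gradient descent}\label{app:stat}

We return to the original scale and use three standard facts.
\begin{itemize}
\item The unit sphere of $\mathbb R^p$ has a $1/4$-net of at most $9^p$ points. Over this net, $\nop{\M}\le2\max\bm u^\top\M\bm v$, and $\nop{\M}\le2\max|\bm v^\top\M\bm v|$ for symmetric $\M$ \citep[Sections 4.2 and 4.4]{vershynin2018}.
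\item If $\boldsymbol\zeta$ has independent entries as in Assumption \ref{as:2}, then $\boldsymbol\zeta^\top\bm B\boldsymbol\zeta$ differs from its mean by more than $x$ with probability at most $2\exp[-c\min\{x^2/(\tau^4\nF{\bm B}^2),\,x/(\tau^2\nop{\bm B})\}]$. This is the Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin2018}.
\item For matrices of equal size, $\sum_j\{\sigma_j(\M)-\sigma_j(\M')\}^2\le\nF{\M-\M'}^2$ \citep{mirsky1960}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
The concentration arguments in the first two steps follow \citet{basu2015} and \citet{wang2022}, except that only the sphere has to be covered.

\medskip\noindent\textit{Step 1.} (Convexity and smoothness)

For a unit vector $\bm v$, the moving average representation gives $(\bm v^\top\bm y_t)_{0\le t<T}=\bm N\boldsymbol\zeta$, where $\boldsymbol\zeta$ stacks the $\boldsymbol\zeta_t$. The spectral density of $\bm v^\top\bm y_t$, multiplied by $2\pi$, lies in $[2\alpha,2\beta/3]$. Hence so do the eigenvalues of its covariance matrix $\bm N\bm N^\top$ and the number $\mathbb E\bm v^\top\bm S\bm v$. Apply the Hanson--Wright inequality with $\bm B=\bm N^\top\bm N/T$ and $x=\alpha/2$, truncating the infinite past and passing to the limit. Since $\nop{\bm B}\le\beta/T$ and $\nF{\bm B}^2\le\beta^2/T$, a union bound gives $\nop{\bm S-\mathbb E\bm S}\le\alpha$ except with probability $2\cdot9^p\exp(-cM_2^2\tau^{-4}T)$. The factor $9^p$ is absorbed by the condition on $T$. On this event $\alpha\I\preceq\bm S\preceq\beta\I$, so Definition \ref{def:rsc} holds.

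\medskip\noindent\textit{Step 2.} (Deviation)

Here $\Gg=-T^{-1}\sum_t\boldsymbol\varepsilon_t\bm y_{t-1}^\top$. For unit vectors $\bm u,\bm v$ and $s>0$, successive conditioning on the past gives
\[
\mathbb E\exp\big\{sT\bm u^\top\Gg\bm v-s^2\tau^2\lambda_{\max}(\Sig)T\bm v^\top\bm S\bm v/2\big\}\le1.
\]
Hence $\mathbb P(\bm u^\top\Gg\bm v>x,\ \bm S\preceq\beta\I)\le\exp\{-Tx^2/(3\tau^2M_1^2)\}$. Outside a further event of probability $e^{-p}$, a union bound gives $\nop{\Gg}\lesssim\tau M_1\sqrt{p/T}$. The number $d_{\rm CS}$ is nonincreasing in $d$, so $d_{\rm CS}\ge pr-r(r-1)/2\ge pr/2$. Therefore
\[
\xi\le\sqrt r\nop{\Gg}\lesssim\alpha\epsilon_T.
\]

\medskip\noindent\textit{Step 3.} (Initial value)

From $\Ls(\widetilde\A)\le\Ls(\A^*)$ we get $\frac\alpha2\nF{\widetilde\A-\A^*}^2\le\sqrt{2r}\nop{\Gg}\nF{\widetilde\A-\A^*}$, so $\nF{\widetilde\A-\A^*}\lesssim\epsilon_T$. We claim that, if $\epsilon_T\le cg\sigma_r$, then $\te^{(0)}$ is balanced and
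\begin{equation}\label{eq:A0}
\nF{\A^{(0)}-\A^*}\lesssim\kappa\epsilon_T.
\end{equation}
For $d=0$ this is clear, since $\A^{(0)}=\widetilde\A$. Let $d\ge1$. We have
\[
\nF{\Pi_1-\Pi_{\Uu^*}}=\sqrt2\nF{\Pi_1^\perp\Uu^*}\le\sqrt2\nF{\Pi_1^\perp\A^*}/\sigma_r\lesssim\epsilon_T/\sigma_r,
\]
and likewise for $\Pi_2-\Pi_{\V^*}$. Let $\phi_1\le\dots\le\phi_r$ be the canonical angles between the ranges of $\Pi_1$ and $\Pi_2$, with canonical vectors $\bm u_j,\bm v_j$. Vectors with different indices are orthogonal, and $\Pi_1\Pi_2^\perp$ has singular values $\sin\phi_j$ with left singular vectors $\bm u_j$. The matrix $\Pi_{\Uu^*}\Pi_{\V^*}^\perp$ has rank $r-d$, and its nonzero singular values are at least $g$. Mirsky's inequality thus gives $\sum_{j\le d}\sin^2\phi_j\lesssim\epsilon_T^2/\sigma_r^2$ and $\sin\phi_d<g/2$, while $\sin\phi_j>g/2$ for $j>d$.

Consequently, $\widetilde\R$ spans the $\bm u_j$ with $j>d$, and $\widetilde\Pp$ spans the $\bm v_j$ with $j>d$. The matrix \eqref{eq:init} then equals $\sum_{j\le d}(\bm u_j\bm u_j^\top+\bm v_j\bm v_j^\top)$, so $\widetilde\Cc$ spans the bisectors $\bm u_j+\bm v_j$ with $j\le d$. In particular, $\te^{(0)}$ is balanced. Since $\A^{(0)}=\Pi_{[\widetilde\Cc~\widetilde\R]}\widetilde\A\,\Pi_{[\widetilde\Cc~\widetilde\Pp]}$,
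\[
\nF{\A^{(0)}-\widetilde\A}\le2\nop{\widetilde\A}\Big\{\sum_{j\le d}\sin^2(\phi_j/2)\Big\}^{1/2}\lesssim\kappa\epsilon_T,
\]
which proves the claim.

The claim and Step 2 give the last assertion of the theorem. Now assume \eqref{eq:cond}. Then \eqref{eq:A0} holds even if $\epsilon_T>cg\sigma_r$, because $\nF{\A^{(0)}-\A^*}\le c_0g\sigma_r$. Theorem \ref{thm:main} yields $\nF{\A^{(I)}-\A^*}^2\lesssim(g^{-2}\kappa^4q^I+1)\epsilon_T^2$, and $q^I\le(g/\kappa)^4$ by the choice of $I$.
\end{proof}

\section{Examples concerning the conditions}\label{app:examples}

These deterministic examples support Remark \ref{rem:compare}. They are not used in the proofs.

\medskip\noindent\textit{Noise, step size and balance.} Take $p=r=d=1$, so that $A=DC^2$. Let $A^*=1$, $\Ls(A)=(A-1-\xi)^2/2$, $b=\beta=1$ and $a=\alpha$; any $\alpha\in(0,1]$ is admissible. From $(C,D)=(1,1-s)$ with $0\le s\le1/2$, one step gives $A^{(1)}\ge\eta^3(s+\xi)^3$. For $s=0$ and $\alpha=1$, this is not $O(\xi)$ as $\xi\to\infty$, so the noise must be bounded. For $\xi=0$, $s=c_0\sqrt\alpha$ and the printed step size $\eta=\eta_0/\alpha$, it diverges as $\alpha\to0$. For $\xi=0$ and $\eta\le1/260$, the unbalanced start $(C,D)=(2,1/4)$ has $A^{(0)}=A^*$ but $A^{(1)}\ne A^*$.

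\medskip\noindent\textit{Initial radius.} Definition \ref{def:rsc} alone does not allow a radius that is uniform in $\beta/\alpha$. Take $p=2$, $r=b=1$, $d=0$ and $\A^*=\bm e_1\bm e_1^\top$. Let $\bm u\ne\bm e_1$ be a unit vector arbitrarily close to $\bm e_1$, and start from $\R=\Pp=\bm u$ and $\D=1$. Since $\langle-\Pi_{\bm u}^\perp,\De^{(0)}\rangle>0$, some positive definite operator $\mathcal H$ on matrices maps $\De^{(0)}$ to $-\Pi_{\bm u}^\perp$. The loss $\langle\De,\mathcal H\De\rangle/2$ belongs to the class in Remark \ref{rem:general} and has $\xi=0$, yet $\nabla F(\te^{(0)})=\bm0$.

\medskip\noindent\textit{Dependence on $g$.} Take $p=3$, $r=2$, $d=1$, $a=b=\alpha=\beta=1$, $\eta=1/260$ and $\Ls(\A)=\nF{\A-\A^*}^2/2$, where
\[
\A^*=\bm e_1\bm e_1^\top+\bm e_2\big(\sqrt{1-g^2}\,\bm e_2+g\bm e_3\big)^\top.
\]
Then $\kappa=1$, $\xi=0$ and $\Cc^*=\bm e_1$. The balanced start $\Cc=\bm e_2$, $\R=\Pp=\bm e_1$, $\D=\I$ has $\nF{\De^{(0)}}^2\le2g^2$. Step 2 of the proof of Theorem \ref{thm:main} does not use the factor $g^3$ in \eqref{eq:cond}, so it applies for small $g$. By \eqref{eq:descent}, $F\ge0$ and the Cauchy--Schwarz inequality,
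\[
\|\te^{(i)}-\te^{(0)}\|^2\le2i\eta F(\te^{(0)})\le2i\eta g^2.
\]
For all $i\le1/(8\eta g^2)$ we therefore have $\nF{\Pi_{\Cc^*}^\perp\Cc^{(i)}}\ge1/2$, and \eqref{eq:C} gives $\nF{\De^{(i)}}\gtrsim g\gtrsim\nF{\De^{(0)}}$. Letting $g\to0$ rules out any linear convergence bound whose constants are free of $g$.

\end{document}
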